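# A short construction of the conjectured estimator in "Nonparametric posterior learning for emission tomography"

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Theorem 2.1 of [Err], which provides a strongly consistent estimator with controlled score in the correctly specified Poisson model of emission tomography. The fitted intensities are squeezed between the observed count rates and the smallest possible multiple of them. Consistency, vanishing on silent channels and the upper bound on the score can all be read from this squeeze, using only the law of large numbers. A bound on the modulus of the score follows from one weighted least-squares fit, provided that negative pixel values are allowed or the true intensity satisfies an interior condition. We also show that this proviso cannot be removed.

## 1 The conjectured estimator

Theorem 6.10 of [GBD23] assumes that an estimator with certain asymptotic properties exists. In [Err] one of these requirements is relaxed, and Theorem 2.1 there supplies the estimator as a restricted maximizer of the Poisson likelihood. That proof uses a Borel–Cantelli lemma for the empty channels, the Karush–Kuhn–Tucker (KKT) conditions, a geometric argument meant to remove their multipliers, and continuity of the minimizer in the data. The squeeze needs none of these.

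The tools used below are classical. Linear programming was applied to emission tomography in [SV92]. The least-squares criterion is Neyman's modified chi-square [Ney49], whose closeness to maximum likelihood is well known; for data-weighted least squares in tomography see [Fes94]. The idea of zeroing the pixels seen by empty channels, used in that fit, comes from [Err]. Boundary effects in this model are studied in [BG14].

### 1.1 Notations and preliminaries

**Model.** Let $A=(a_{ij})$ be a nonnegative $d\times p$ matrix with rows $a_i^T$. Let $\lambda_*\succeq0$ and $\Lambda^*=A\lambda_*$, where $\succeq$ is the coordinatewise order. The counts $Y_i^t$, $t>0$, are independent Poisson processes with rates $\Lambda_i^*$, and $y=Y^t/t$.

An estimator $\hat\lambda=\hat\lambda^t$ is a function of $(A,t,Y^t)$, and $\hat\Lambda=A\hat\lambda$. Whenever a construction allows several vectors $\hat\lambda$, we take the one of least Euclidean norm. Limits are taken as $t\to+\infty$.

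**Channels and pixels.** For $x\in\mathbb R^d_+$ put
$$I_0(x)=\{i:x_i=0\},\qquad J_0(x)=\{j:a_{ij}>0\text{ for some }i\in I_0(x)\},$$
and let $I_1(x)$, $J_1(x)$ be the complements. The argument is dropped when $x=\Lambda^*$. By the strong law of large numbers, almost surely
$$y\to\Lambda^*,\qquad y_i=0\ \text{ for all } i\in I_0,\ t>0. \tag{1}$$
Since $A$ is nonnegative,
$$\lambda\succeq0\ \text{ and }\ A\lambda=0\text{ on }I_0\quad\Longrightarrow\quad\lambda=0\text{ on }J_0. \tag{2}$$
In particular, $\lambda_*=0$ on $J_0$.

**Consistency.** In [GBD23] consistency is measured by the orthogonal projector onto a space $\mathcal U\oplus\mathcal V$. We use only that this space lies in the span of the rows $a_i$ and the basis vectors $e_j$, $j\in J_0$. Pairing $\hat\lambda-\lambda_*$ with these vectors gives
$$\hat\Lambda\to\Lambda^*\ \text{ and }\ \hat\lambda=0\text{ on }J_0\quad\Longrightarrow\quad\Pi_{\mathcal U\oplus\mathcal V}\hat\lambda\to\Pi_{\mathcal U\oplus\mathcal V}\lambda_*. \tag{3}$$

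**Score.** When $\hat\Lambda$ is positive on $I_1$, put
$$S_j=\sum_{i\in I_1}\frac{y_i-\hat\Lambda_i}{\hat\Lambda_i}\,a_{ij}. \tag{4}$$

## 2 Construction of the estimator

In the copy of [Err] available to me, the statement of Theorem 2.1 breaks off after item (i). Items (ii) and (iii) below are the other properties verified in its proof; see [Err, (17), (18), (23), (25)]. In that copy the score condition has no modulus, and part (a) alone proves the theorem in this form. A modulus may have been intended, so parts (b) and (c) treat that reading as well.

**Theorem 2.1.** *There is an estimator such that, for every $\lambda_*\succeq0$, almost surely:*

- *(i) $\hat\Lambda\to\Lambda^*$ and $\Pi_{\mathcal U\oplus\mathcal V}\hat\lambda\to\Pi_{\mathcal U\oplus\mathcal V}\lambda_*$;*
- *(ii) $\limsup\sqrt t\,S_j<+\infty$ for all $j\in J_1$;*
- *(iii) $\hat\lambda=0$ on $J_0$ and $\hat\Lambda=0$ on $I_0$ for all $t$. In particular, $t\hat\Lambda_i\to0$ for $i\in I_0$.*

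*It can be chosen to have, in addition, any one of the following properties:*

- *(a) $\hat\lambda\succeq0$, and for large $t$ one has $S_j\le0$ for all $j\in\{1,\dots,p\}$.*
- *(b) $\hat\lambda$ takes values in $\mathbb R^p$, and $\sqrt t\,|S_j|\to0$ for all $j\in J_1$.*
- *(c) $\hat\lambda\succeq0$, and $\sqrt t\,|S_j|\to0$ for all $j\in J_1$ whenever*
$$\Lambda^*=A\lambda^\circ\ \text{ for some }\lambda^\circ\succeq0\text{ that is strictly positive on }J_1. \tag{P}$$

*Proof of (a).* Let $(\hat\lambda,c_t)$ solve the linear program
$$\text{minimize } c\quad\text{subject to}\quad c\ge1,\quad\lambda\succeq0,\quad y\preceq A\lambda\preceq c\,y. \tag{5}$$
The objective is bounded below, so the minimum is attained if the program is feasible. Otherwise put $\hat\lambda=0$.

Fix a trajectory satisfying (1) and any $\varepsilon>0$. For large $t$,
$$y\preceq(1+\varepsilon)\Lambda^*\preceq(1+2\varepsilon)\,y,$$
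because on $I_1$ both inequalities are strict in the limit, and on $I_0$ all terms vanish. Thus the pair $((1+\varepsilon)\lambda_*,\,1+2\varepsilon)$ is feasible. As $\varepsilon$ is arbitrary,
$$y\preceq\hat\Lambda\preceq c_t\,y\ \text{ for large }t,\qquad c_t\to1. \tag{6}$$

The lower bound makes every term of (4) nonpositive, which gives (a) and (ii). For every $t$, either $\hat\lambda=0$ or the upper bound holds. Hence $\hat\Lambda=0$ on $I_0$, and (2) gives (iii). The two bounds together give $\hat\Lambda\to\Lambda^*$, and (3) gives (i). ∎

For the modulus we need a crude rate in (1). It is standard, and a proof is included at the end of this section.

**Lemma 2.1.** *Almost surely $y-\Lambda^*=o(t^{-1/4})$.*

*Proof of (b).* Let $\hat\lambda$ minimize
$$Q(\lambda)=\sum_{i\in I_1(y)}\frac{(y_i-a_i^T\lambda)^2}{y_i}$$
over the linear space $\{\lambda\in\mathbb R^p:\lambda=0\text{ on }J_0(y)\}$. By (1), $J_0\subset J_0(y)$ for all $t$, so (iii) holds.

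Also by (1), $I_0(y)=I_0$ for large $t$. Then $\lambda_*$ is admissible, and Lemma 2.1 gives $Q(\hat\lambda)\le Q(\lambda_*)=o(t^{-1/2})$. The residuals $r_i=y_i-\hat\Lambda_i$ are therefore $o(t^{-1/4})$, and (i) follows from (3).

The normal equations read $\sum_{i\in I_1}a_{ij}r_i/y_i=0$ for $j\in J_1$. Subtracting them from (4) leaves
$$S_j=\sum_{i\in I_1}a_{ij}\,\frac{r_i^2}{y_i\hat\Lambda_i}=o(t^{-1/2}),\qquad j\in J_1,$$
which proves (b) and (ii). ∎

*Proof of (c).* If the vector $\hat\Lambda$ from (b) equals $A\lambda$ for some $\lambda\succeq0$, return this $\lambda$. Otherwise return the estimator from (a). The score depends on the estimator only through $\hat\Lambda$, so (i)–(iii) are inherited, by (2) and (3). Put
$$L=\{A\lambda:\lambda=0\text{ on }J_0\},\qquad K=\{A\lambda:\lambda\succeq0,\ \lambda=0\text{ on }J_0\}. \tag{7}$$
The linear surjection $A:\mathbb R^{J_1}\to L$ is open, and $\lambda^\circ=0$ on $J_0$ by (2). So under (P) the set $K$ is a neighbourhood of $\Lambda^*$ in $L$. The vector $\hat\Lambda$ from (b) lies in $L$ and tends to $\Lambda^*$. For large $t$ it therefore lies in $K$, and the score is that of (b). ∎

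*Proof of Lemma 2.1.* Fix $i$, and put $M(t)=Y_i^t-t\Lambda_i^*$ and $t_n=n^3$. Then
$$\mathbb E\sum_{n\ge1}\frac{M(t_n)^2}{t_n^{3/2}}=\Lambda_i^*\sum_{n\ge1}n^{-3/2}<\infty,$$
so $M(t_n)=o(t_n^{3/4})$ almost surely. For $t_n\le t\le t_{n+1}$, monotonicity of $Y_i^t$ gives
$$|M(t)|\le|M(t_n)|+|M(t_{n+1})|+\Lambda_i^*(t_{n+1}-t_n).$$
The last term is $O(n^2)=o(t^{3/4})$, hence $M(t)=o(t^{3/4})$. ∎

## 3 Can one ask for more?

The proof of Theorem 2.1 is complete and does not rely on this section. Here we show that (P) is exactly the condition under which nonnegativity and (iii) can be combined with a bound on the modulus of the score.

This deserves attention because [Err, (28)] asserts, without (P), that the nonnegative likelihood maximizer has $S_j=0$ for all $j\in J_1$ and large $t$. That step fails in general. Take
$$A=\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\lambda_*=(2,0)^T,\qquad\Lambda^*=(1,1)^T.$$
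Here $J_1=\{1,2\}$, and $S_1=S_2=0$ forces $\hat\Lambda=y$. But $\hat\lambda\succeq0$ implies $\hat\Lambda_1\le\hat\Lambda_2$, whereas almost surely $Y_1^t>Y_2^t$ for arbitrarily large $t$. Repeating a column gives the same example with $\ker A\neq\{0\}$. The KKT conditions do give $S_j\le0$, so the one-sided conclusion of [Err] is unaffected.

No other estimator avoids this obstruction.

**Proposition 3.1.** *Suppose that (P) fails, and let $\hat\lambda\succeq0$ be any estimator. Then, with probability one, the following two statements are not both true:*

1. *$t\hat\Lambda_i\to0$ for all $i\in I_0$;*
2. *the score is defined for large $t$, and $\limsup\sqrt t\,|S_j|<+\infty$ for all $j\in J_1$.*

*Proof.* Let $K$ and $L$ be as in (7). Vectors of $L$ vanish on $I_0$, and all sums below run over $i\in I_1$.

The point $\Lambda^*\in K$ is not interior to $K$ in $L$. Otherwise $\Lambda^*-\varepsilon A\mathbf 1_{J_1}\in K$ for some $\varepsilon>0$, which gives (P). Take a supporting hyperplane at $\Lambda^*$, using the scalar product with weights $1/\Lambda_i^*$. This gives a nonzero $w\in L$ such that
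$$\ell(x)=\sum\frac{w_ix_i}{\Lambda_i^*}\quad\text{satisfies}\quad\ell(x-\Lambda^*)\ge0\ \text{ for all }x\in K. \tag{8}$$

At integer times, $\ell(Y^n-n\Lambda^*)$ is a random walk with centred i.i.d. steps of variance $v=\sum w_i^2/\Lambda_i^*\in(0,\infty)$. By the law of the iterated logarithm [HW41], such a walk divided by $\sqrt{2vn\log\log n}$ has lower limit $-1$ almost surely. Hence, almost surely,
$$\liminf\sqrt t\;\ell(y-\Lambda^*)=-\infty. \tag{9}$$

Fix a trajectory satisfying (9) and Lemma 2.1, and suppose that statements 1 and 2 hold on it. The columns of $A$ indexed by $J_1$ span $L$. So, for some $C$ and all large $t$,
$$\sigma(x)=\sum\Big(\frac{y_i}{\hat\Lambda_i}-1\Big)x_i\quad\text{satisfies}\quad|\sigma(x)|\le Ct^{-1/2}|x|\ \text{ for all }x\in L. \tag{10}$$
We apply (10) to four vectors.

First, $x=\Lambda^*$ shows that $\sum\Lambda_i^*y_i/\hat\Lambda_i$ is bounded, so $\hat\Lambda$ stays away from zero on $I_1$. Statement 1 and nonnegativity give $\hat\lambda_j=o(1/t)$ for $j\in J_0$. Replacing these coordinates by zero changes each $y_i/\hat\Lambda_i$ by $o(1/t)$, and so preserves (10) with a larger $C$. We may thus assume that $\hat\Lambda\in K$.

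Second, $x=\hat\Lambda$ gives $\sum\hat\Lambda_i\le\sum y_i+Ct^{-1/2}|\hat\Lambda|$, so $\hat\Lambda$ is bounded.

Third, for $x=\delta=\hat\Lambda-\Lambda^*$ we have
$$\sum\frac{\delta_i^2}{\hat\Lambda_i}=\sum\frac{\delta_i(y_i-\Lambda_i^*)}{\hat\Lambda_i}-\sigma(\delta)\le|\delta|\cdot o(t^{-1/4}).$$
Therefore both $\delta$ and $y-\hat\Lambda$ are $o(t^{-1/4})$.

Finally, take $x=w$. Since $\ell(\delta)\ge0$ by (8),
$$\sigma(w)=\ell(y-\Lambda^*)-\ell(\delta)-\sum\frac{w_i(y_i-\hat\Lambda_i)\,\delta_i}{\hat\Lambda_i\Lambda_i^*}\le\ell(y-\Lambda^*)+o(t^{-1/2}).$$
By (9), $\liminf\sqrt t\,\sigma(w)=-\infty$, which contradicts (10). ∎
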